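# Global Behavior of the Newton Method for Smooth Reformulations of Monotone Linear Complementarity Problems: Full Steps and Attraction to Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of the Newton method near singular solutions gives linear convergence and acceptance of the full step if the solution is 2-regular in some direction and the iterates enter a small cone around that direction. We show that neither hypothesis is needed for solvable monotone linear complementarity problems, reformulated by means of a power $m>1$ of the Fischer–Burmeister function. The method is the basic Newton method with Armijo linesearch, without regularization or safeguards. It may start at any point where each complementarity pair has a negative entry, for instance at any negative vector. The iterates converge to a solution. If the Armijo parameter is below an explicit sharp threshold, the full step is eventually accepted and the asymptotic ratio is exactly $1-1/m$. Moreover, the limit is then a vertex of the solution set for almost every admissible starting point, and every vertex attracts an open set. Solutions may be degenerate and nonisolated, and the solution set may be unbounded.

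**Keywords** Linear complementarity problem · Smooth reformulation · Fischer–Burmeister function · Singular solution · 2-Regularity · Newton method · Global convergence · Acceptance of the full step · Extrapolation

**Mathematics Subject Classification** 49M15 · 65H10 · 65K15 · 90C33

## 1 Introduction

The local behavior of the Newton method near a singular solution is well understood when the equation is 2-regular in a direction from the null space of the Jacobian. From a starlike domain, the iterates converge linearly with ratio $1/2$, and this pattern can be used for acceleration [12, 13]. The same holds at nonisolated solutions and for perturbed methods, which explains why certain special solutions attract Newton-type iterations [8, 16]. Acceptance of the full step by a linesearch was studied in [9, 10]. Smooth reformulations of complementarity problems usually lack second derivatives. They were treated by Oberlin and Wright [21], and by Fischer, Izmailov and Jelitte [7], whose paper is the starting point of this one.

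These results are conditional in two respects. The solution must be 2-regular in a suitable direction, and some iterate must fall into a domain whose size is unknown. For complementarity problems, the examples in [7] show that this domain may miss an open cone of directions. The local theory thus leaves open whether a globalized method, started far away, actually ends up in the predicted regime. It also does not say whether the special solutions attract typical runs or only some runs.

We answer both questions for monotone linear complementarity problems, which include the optimality systems of linear and convex quadratic programs. The reformulation is the componentwise $m$th power of the Fischer–Burmeister residual [5], with $m>1$. For $m=2$ it has a strongly semismooth derivative, as in [7]. The algorithm is [7, Algorithm 4.1] with the basic Newton direction. We assume that a solution exists, that each complementarity pair has a negative entry at the starting point, and that the Armijo parameter is less than $1-(1-1/m)^m$. We then prove the following.

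- The algorithm is well defined, the whole sequence converges to a solution, and all but finitely many steps are full (Theorems 3.1 and 4.1).
- The asymptotic ratio is exactly $1-1/m$, and extrapolation squares the error estimate (Theorem 5.1).
- For almost every such starting point, the limit is a vertex of the solution set. Each vertex attracts an open set (Theorem 5.2).

For $m=2$, the vertices are precisely the solutions satisfying the 2-regularity assumption of [7]. Hence almost every run finds a solution where that assumption holds. The remaining runs follow the same pattern without it. If the solution is not unique, then almost every run converges to a solution violating strict complementarity.

The closest global result known to us is due to Fischer [6]. For the same problem class, a damped and perturbed Newton method is shown there to have only solutions as accumulation points, while boundedness and fast convergence are obtained under further assumptions. Related equation-based methods are analyzed in [2, 17, 18], with rates again depending on regularity. Proximal regularization gives convergence of the whole sequence under solvability alone [25], and superlinear convergence under an error bound [26]. We do not compete with these methods in speed: our subject is the unmodified Newton iteration. Interior-point methods also exhibit linear rates on degenerate problems [20], but they approach maximally complementary solutions [14], which is the opposite of the behavior found here. For polyhedral projection, Ding, Feng and Li [3] recently used an explicit extreme-point correction to obtain nonsingular Newton systems. In our setting, the iteration reaches a vertex without any correction.

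Several tools are borrowed. Preservation of the sign of a convex residual by Newton steps is classical [22, Sect. 13.3]. Here it plays the role of the positive parameter in smoothing methods [23]. The limiting motion along the solution set turns out to be a damped reweighted least-norm iteration, whose logarithmic potential and preference for sparse points are known from [11]. The use of center-stable manifolds to exclude unstable limits follows [19]. The main new steps are a uniform estimate of the Newton direction (Lemma 3.1), and the proof that all components of the residual decay at the same rate (Theorem 3.1).

Section 2 describes the problem, the algorithm, and a single step. Section 3 establishes linear convergence of the residual. Section 4 deals with convergence of the iterates and with the full step, and Sect. 5 with the convergence pattern and the limit. Applications and examples are given in Sect. 6.

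Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and $x\circ y$ is the componentwise product. Inequalities between vectors are componentwise. A null set is a set of Lebesgue measure zero. In estimates along a sequence of iterates, the constants may depend on that sequence.

## 2 Preliminaries and Problem Setting

Consider the linear complementarity problem [1]

$$u\ge0,\qquad F(u):=Mu+q\ge0,\qquad \langle u,F(u)\rangle=0, \tag{1}$$

where $M\in\mathbb R^{p\times p}$ and $q\in\mathbb R^p$. Let $S$ be its solution set. The following is in force in Sects. 2–5.

**Standing assumption:** $\langle d,Md\rangle\ge0$ for all $d\in\mathbb R^p$, and $S\neq\emptyset$.

The matrix $M$ need not be symmetric. For $u',u''\in S$, expanding $\langle u'-u'',F(u')-F(u'')\rangle\ge0$ gives

$$u_i'F_i(u'')=0,\qquad i=1,\dots,p. \tag{2}$$

It follows that $S$ is a convex polyhedron. For $\bar u\in S$, set

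$$I_0(\bar u):=\{i\mid \bar u_i=F_i(\bar u)=0\},\quad I_1(\bar u):=\{i\mid\bar u_i>0\},\quad I_2(\bar u):=\{i\mid F_i(\bar u)>0\}.$$

With these index sets we associate the subspace

$$Z:=\{d\mid d_i=0,\ i\in I_0\cup I_2;\ \ (Md)_i=0,\ i\in I_0\cup I_1\}. \tag{3}$$

We have $d\in Z$ if and only if $\bar u\pm\varepsilon d\in S$ for small $\varepsilon>0$. Thus $\bar u$ is a vertex of $S$ if and only if $Z=\{0\}$.

The Fischer–Burmeister function

$$\varphi(a,b):=\sqrt{a^2+b^2}-a-b$$

is convex and positively homogeneous. It vanishes exactly when $a\ge0$, $b\ge0$, $ab=0$, and it is positive exactly when $\min\{a,b\}<0$. Fix a real number $m>1$, and define

$$t_i(u):=\varphi(u_i,F_i(u)),\qquad \Phi_i(u):=|t_i(u)|^m,\qquad \beta:=1-\frac1m .$$

The mapping $\Phi$ is continuously differentiable, and (1) is equivalent to $\Phi(u)=0$. Every solution is singular, since $\Phi'$ vanishes on $S$. The admissible starting points form the open set

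$$U:=\{u\mid t(u)>0\}=\{u\mid \min\{u_i,F_i(u)\}<0,\ i=1,\dots,p\},$$

which contains every $u<0$.

**Algorithm 2.1** Fix $u^0\in U$ and $\sigma,\theta\in(0,1)$. For $k=0,1,\dots$, do the following.

1. Find $v^k$ from $\Phi(u^k)+\Phi'(u^k)v=0$.
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ satisfying
$$\|\Phi(u^k+\alpha v^k)\|\le(1-\sigma\alpha)\|\Phi(u^k)\|. \tag{4}$$
3. Put $u^{k+1}=u^k+\alpha_kv^k$.

To a pair $(a,b)$ with $t:=\varphi(a,b)>0$ we attach the numbers

$$r:=\sqrt{a^2+b^2},\quad A:=a+t=r-b,\quad B:=b+t=r-a,\quad \mu:=\min\{A,B\}.$$

Direct computation gives

$$0<A,B\le2r,\qquad AB=\frac{t^2}2,\qquad A+B=r+t,\qquad \varphi'(a,b)=-\frac{(B,A)}r . \tag{5}$$

In particular, $\mu\le t/\sqrt2$ and $-t<\min\{a,b\}<0$. The first lemma describes a move along the tangent to a level curve of $\varphi$.

**Lemma 2.1** *Let $t=\varphi(a,b)>0$, $h\in\mathbb R$, and $\delta:=\varphi(a+hA,\,b-hB)-t$. Then $\delta\ge0$,*

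$$\frac{\delta^2}{2}+\delta\,(r+h(A-B))=\frac{h^2t^2}{2}, \tag{6}$$

*and*

$$\delta\le7h^2\mu\quad\text{if }|h|\le1/2. \tag{7}$$

*For every $h$, the value $\tilde\mu$ of $\mu$ at the new pair satisfies*

$$\tilde\mu\ge\mu-|h|\mu+\delta/3. \tag{8}$$

**Proof** The vector $(A,-B)$ is orthogonal to $\varphi'(a,b)$, so $\delta\ge0$ by convexity. At the new pair,

$$\tilde A=(1+h)A+\delta,\qquad \tilde B=(1-h)B+\delta,\qquad \tilde A\tilde B=(t+\delta)^2/2 .$$

Expanding the product and using (5), we obtain (6).

We have $|A-B|=|a-b|\le\sqrt2\,r$ and $t^2/2\le2r\mu$. For $|h|\le1/2$, (6) therefore gives $(1-1/\sqrt2)\delta\le2h^2\mu$, which implies (7).

To prove (8), we may assume by symmetry that $\mu=B$. Then $\mu-|h|\mu+\delta\le\tilde B\le\mu+|h|\mu+\delta$. Using $t\ge\sqrt2\mu$ and the inequality $x^2/y\ge2x-y$ for $y>0$, we also get

$$\tilde A=\frac{(t+\delta)^2}{2\tilde B}\ge\frac{(\mu+\delta/\sqrt2)^2}{\mu+|h|\mu+\delta}\ge\mu-|h|\mu+(\sqrt2-1)\delta .$$

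The two lower bounds yield (8). □

For $u\in U$, we write $r_i,A_i,B_i,\mu_i$ for the numbers attached to $(a_i,b_i):=(u_i,F_i(u))$.

**Lemma 2.2** *For all $u\in U$ and $u'\in S$,*

$$\sum_{i=1}^p t_ir_i\le\frac12\|t\|^2+\langle t,\,u'+F(u')\rangle,\qquad t=t(u). \tag{9}$$

*The mapping $t(\cdot)$ is an analytic diffeomorphism of $U$ onto the open positive orthant. In particular, $U$ is connected, and $\Phi'(u)$ is nonsingular for every $u\in U$.*

**Proof** By (5), $a_ib_i=t_i^2/2-t_ir_i$ and $a_i,b_i>-t_i$. Substitution into $\langle u-u',F(u)-F(u')\rangle\ge0$ gives (9).

Let $D(u):=\operatorname{diag}(B_i/A_i)$. Then $t'(u)=-\operatorname{diag}(A_i/r_i)(D(u)+M)$. This matrix is nonsingular because $D(u)+M$ is positive definite.

Suppose that $t(u)=t(\tilde u)>0$. For each $i$, the points $(A_i,B_i)$ and $(\tilde A_i,\tilde B_i)$ lie on the same branch of a hyperbola. Hence $(u_i-\tilde u_i)(F_i(u)-F_i(\tilde u))<0$ whenever $u_i\ne\tilde u_i$. Monotonicity forces $u=\tilde u$.

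Finally, $t(U)$ is nonempty and open. If $t(u^j)$ tends to a positive vector, then $\{u^j\}$ is bounded by (9). Thus $t(U)$ is also closed relative to the open positive orthant, and so coincides with it. □

Let $v(u)$ be the Newton direction for $\Phi$ at $u\in U$, and set

$$x(u):=u+mv(u).$$

For $m=2$, this is the extrapolated point used in [7]. With $x=x(u)$, the Newton equation reads $t(u)+t'(u)(x-u)=0$. By (5) and Euler's identity for $\varphi$, it is equivalent to

$$B_ix_i+A_iF_i(x)=0,\qquad i=1,\dots,p. \tag{10}$$

Therefore there is a vector $s=s(u)$, depending continuously on $u$, such that

$$(x_i,F_i(x))=s_i\,(A_i,-B_i). \tag{11}$$

For $\alpha\in(0,1]$ and $\lambda:=\alpha/m$, we have $u+\alpha v(u)=(1-\lambda)u+\lambda x$. The $i$th complementarity pair at this point is

$$(1-\lambda)\,(a_i+h_iA_i,\ b_i-h_iB_i),\qquad h_i:=\frac{\lambda s_i}{1-\lambda}. \tag{12}$$

Thus each step is a move of the kind considered in Lemma 2.1, followed by multiplication by $1-\lambda\ge\beta$.

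**Lemma 2.3** *For $u\in U$ and $\alpha\in(0,1]$, it holds that $t(u+\alpha v(u))\ge(1-\alpha/m)t(u)$. Algorithm 2.1 generates an infinite sequence in $U$. If $\{s(u^k)\}$ is bounded, then $\inf_k\alpha_k>0$.*

**Proof** The inequality follows from (12) and $\delta\ge0$. It shows that all trial points lie in $U$.

Let $\|s(u)\|\le K$. By (7) and (12), there is $C$ depending only on $K$ and $m$ such that

$$\Phi_i(u+\alpha v(u))\le(1-\alpha/m)^m(1+C\alpha^2)^m\,\Phi_i(u)$$

whenever $\alpha K\le(m-1)/2$. The factor on the right is $1-\alpha+O(\alpha^2)$. Hence (4) holds for all $\alpha$ below a positive threshold depending only on $K$, $m$ and $\sigma$. This proves the other two assertions. □

## 3 Global Linear Convergence of the Residual

Near $S$, the matrix $t'(u)$ can be arbitrarily ill-conditioned, and $x(u)$ need not be close to $u$ or to $S$. Nevertheless, one entry of each pair at $x(u)$ is quadratically small.

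We use Hoffman's bound [15]: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the violation of that system.

**Lemma 3.1** *There exist $\varepsilon_*>0$ and $C_*>0$, depending only on $M$ and $q$, such that for every $u\in U$ with $\|t(u)\|\le\varepsilon_*$,*

$$\|t\circ s\|\le\frac32\|t\|,\qquad\quad \mu_i|s_i|\le C_*\|t\|^2,\quad i=1,\dots,p. \tag{13}$$

**Proof** Put $z(u):=(u,F(u))\in\mathbb R^{2p}$. For each $\mathcal J\subset\{1,\dots,2p\}$, the linear system $z_{\mathcal J}(\cdot)=0$ is either consistent or has residual bounded away from zero. Hence there exist $\varepsilon_1>0$ and $H\ge1$ with the following property, for all $\mathcal J$ and $u$. If $\|z_{\mathcal J}(u)\|_\infty\le\varepsilon\le\varepsilon_1$, then there is $\tilde u$ with

$$z_{\mathcal J}(\tilde u)=0,\qquad\|z(\tilde u)-z(u)\|_\infty\le H\varepsilon .$$

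Set $\varepsilon_*:=\varepsilon_1(2H)^{-p-1}$, and let $u\in U$ satisfy $\|t\|\le\varepsilon_*$. Among the $p+1$ disjoint intervals $(\varepsilon,2H\varepsilon]$ with $\varepsilon=\varepsilon_1(2H)^{-j}$, $j=1,\dots,p+1$, one contains none of the $p$ numbers $\max\{a_i,b_i\}$. Fix the corresponding $\varepsilon\ge\varepsilon_*$. Let

$$J_1:=\{i\mid a_i>2H\varepsilon\},\qquad J_2:=\{i\mid b_i>2H\varepsilon\},$$

and let $J_0$ consist of the remaining indices.

Since $-t_i<\min\{a_i,b_i\}<0$, the sets $J_1$ and $J_2$ are disjoint. For the same reason, all entries of $z(u)$ other than the large ones defining $J_1$ and $J_2$ have modulus at most $\varepsilon$. Choose $\tilde u$ as above, annihilating these small entries. Then $\tilde u_iF_i(\tilde u)=0$ for all $i$.

Set $\omega_i:=\tilde u_i/A_i-F_i(\tilde u)/B_i$. For $i\in J_0$ we have $\omega_i=0$. For $i\in J_1$ we have $F_i(\tilde u)=0$ and $|\tilde u_i|\le3a_i/2\le3A_i/2$, and the case $i\in J_2$ is symmetric. Thus $|\omega_i|\le3/2$ for all $i$. By monotonicity, (5) and (11),

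$$0\le\langle x-\tilde u,\,F(x)-F(\tilde u)\rangle=\frac12\sum_{i=1}^pt_i^2s_i(\omega_i-s_i).$$

The Cauchy–Schwarz inequality now gives the first estimate in (13).

For $i\in J_1$, it follows that

$$|F_i(x)|=B_i|s_i|=\frac{t_i\,|t_is_i|}{2A_i}\le\frac{\|t\|^2}{\varepsilon_*}. \tag{14}$$

The same bound holds for $|x_i|$ when $i\in J_2$. Since $\mu_i|s_i|=\min\{|x_i|,|F_i(x)|\}$, it remains to treat $i\in J_0$.

Consider the cone of all $d\in\mathbb R^p$ satisfying

$$\begin{aligned}
&(Md)_i=0,\ \ i\in J_1,\qquad d_i=0,\ \ i\in J_2,\\
&d_i\ge0\ge(Md)_i\quad\text{if } i\in J_0,\ s_i\ge0,\\
&d_i\le0\le(Md)_i\quad\text{if } i\in J_0,\ s_i<0 .
\end{aligned}$$

By (11), the vector $x-\tilde u$ satisfies all the inequalities. By (14) and its counterpart for $J_2$, it violates each equation by at most $\|t\|^2/\varepsilon_*$. Only finitely many such cones can occur. Hoffman's bound therefore gives a point $d$ of the cone with

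$$\|x-\tilde u-d\|\le C\|t\|^2,$$

where $C$ depends only on $M$ and $q$.

All products $d_i(Md)_i$ are nonpositive and their sum is nonnegative, so they all vanish. For $i\in J_0$ we have $\tilde u_i=F_i(\tilde u)=0$, and hence $\min\{|x_i|,|F_i(x)|\}\le C(1+\|M\|)\|t\|^2$. □

From now on, a superscript $k$ indicates evaluation at $u^k$. Define

$$\lambda_k:=\frac{\alpha_k}m,\qquad\tau_k:=\prod_{j<k}(1-\lambda_j),\qquad w^k:=\frac{t^k}{\tau_k}.$$

If $t(\cdot)$ were affine, $w^k$ would be constant. By Lemma 2.3, it is componentwise nondecreasing. We show next that its total increase is finite.

**Theorem 3.1** *Let $M$ be positive semidefinite, let $S\ne\emptyset$, and let $m>1$. For any $u^0\in U$ and $\sigma,\theta\in(0,1)$, the sequence $\{w^k\}$ associated with Algorithm 2.1 converges to a finite vector $\bar w>0$. The sequences $\{u^k\}$ and $\{s^k\}$ are bounded, and $\inf_k\alpha_k>0$. In particular, $\tau_k$ and $\|\Phi(u^k)\|$ tend to zero Q-linearly.*

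**Proof** Let $\|\cdot\|_*$ be the $\ell_{2m}$-norm, so that $\|\Phi(u)\|=\|t(u)\|_*^m$. By (4) and Bernoulli's inequality,

$$\|t^{k+1}\|_*\le(1-\sigma\lambda_k)\|t^k\|_*,\qquad\text{and hence}\qquad\sum_{j\ge k}\lambda_j\|t^j\|_*\le\frac{\|t^k\|_*}{\sigma}. \tag{15}$$

*Step 1: the residual tends to zero.* Suppose that $\sum\lambda_k<\infty$. Then $\inf\tau_k>0$. Since $t^k\ge\tau_kt^0$ and $\{t^k\}$ is bounded, Lemma 2.2 shows that the iterates lie in a compact subset of $U$. Thus $\{s^k\}$ is bounded, and Lemma 2.3 gives $\inf\lambda_k>0$, a contradiction. Therefore $\sum\lambda_k=\infty$, and $t^k\to0$ by (15).

*Step 2: scaled recursions.* Put

$$W_k:=\|w^k\|_*,\qquad\nu_i^k:=\mu_i^k/\tau_k,\qquad\delta_i^k:=w_i^{k+1}-w_i^k\ge0,$$

and let $h_i^k$ be given by (12) with $\lambda=\lambda_k$. By Lemma 3.1, there is $C>0$ such that for all large $k$ and all $i$,

$$|h_i^k|\,\nu_i^k\le\eta_k:=C\lambda_k\|t^k\|_*W_k .$$

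Divide the pairs at $u^k$ by $\tau_k$, and those at $u^{k+1}$ by $\tau_{k+1}$. By (12), the resulting pairs are related exactly as in Lemma 2.1. Hence (8) and (7) give, for large $k$,

$$\nu_i^{k+1}\ge\nu_i^k-\eta_k+\delta_i^k/3, \tag{16}$$

$$\nu_i^k\ge2\eta_k\quad\Longrightarrow\quad\delta_i^k\le4\eta_k. \tag{17}$$

In addition, $\|t^{k+1}\|_*\le\|t^k\|_*$ implies

$$W_{k+1}\le W_k/\beta. \tag{18}$$

*Step 3: $\{W_k\}$ is bounded.* The idea is that a substantial increase of $w_i$ raises $\nu_i$ by (16), after which (17) prevents another such increase.

Suppose that $W_k\to\infty$, and set $\Gamma:=2\beta^{-p}$. Take a large $k_0$, and let $k_1>k_0$ be the first index with $W_{k_1}>\Gamma W_{k_0}$. By (15),

$$\Lambda:=\sum_{k=k_0}^{k_1-1}\eta_k\le\frac{C\Gamma}{\sigma}\,\|t^{k_0}\|_*\,W_{k_0}.$$

By Step 1, we can choose $k_0$ so large that $13p\Lambda\le W_{k_0}$.

For each $i$, let $k(i)$ be the first $k\in[k_0,k_1)$ with $\sum_{j=k_0}^k\delta_i^j>9\Lambda$, if there is one. For $k(i)<k<k_1$, summation of (16) gives

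$$\nu_i^k\ge-\Lambda+3\Lambda\ge2\eta_k ,$$

so $\delta_i^k\le4\eta_k$ by (17). Consequently, the sum of $\delta_i^k$ over all $k\in[k_0,k_1)$ other than $k(i)$ is at most $13\Lambda$. This bound also holds if $k(i)$ does not exist.

Call a step exceptional if its index equals $k(i)$ for some $i$. There are at most $p$ exceptional steps, and by (18) each multiplies $W_k$ by at most $1/\beta$. The increments of $W_k$ at all other steps in $[k_0,k_1)$ add up to at most $13p\Lambda$. Hence

$$W_{k_1}\le\beta^{-p}(W_{k_0}+13p\Lambda)\le\Gamma W_{k_0},$$

which contradicts the choice of $k_1$.

*Step 4: conclusion.* The sequence $\{w^k\}$ is nondecreasing and bounded, so it has a limit $\bar w$, and

$$\tau_kt^0\le t^k\le\tau_k\bar w. \tag{19}$$

By (19), boundedness of $\{u^k\}$ follows from (9), and boundedness of $\{s^k\}$ from the first estimate in (13). Lemma 2.3 then gives $\inf\alpha_k>0$. □

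## 4 Convergence of the Iterates and Acceptance of the Full Step

Theorem 3.1 does not yet imply convergence of $\{u^k\}$, because steps along $S$ can be long even when the residual is small. We first show that the iterates settle near a single face of $S$.

**Lemma 4.1** *In the setting of Theorem 3.1, $w^k=\bar w+O(\tau_k)$. Moreover, there exist $c>0$ and a partition $(I_0,I_1,I_2)$ of $\{1,\dots,p\}$ such that, for large $k$,*

$$\begin{aligned}
&A_i^k=O(\tau_k),&&B_i^k=O(\tau_k),&&i\in I_0,\\
&A_i^k\ge c,&&B_i^k=O(\tau_k^2),&&i\in I_1,\\
&A_i^k=O(\tau_k^2),&&B_i^k\ge c,&&i\in I_2 .
\end{aligned}$$

**Proof** By (19), $\eta_k=O(\lambda_k\tau_k)=O(\tau_k-\tau_{k+1})$. Thus $R_k:=\sum_{j\ge k}\eta_j=O(\tau_k)$. By (16), the sequence $\nu_i^k-R_k$ is eventually nondecreasing, and it is bounded above by $\bar w_i$. Hence $\nu_i^k$ has a limit $\bar\nu_i\ge0$, and $\nu_i^k\le\bar\nu_i+R_k$ for large $k$. Let $I_0:=\{i\mid\bar\nu_i>0\}$, and recall that

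$$\max\{A_i,B_i\}=\frac{t_i^2}{2\mu_i}.$$

If $i\in I_0$, this maximum is $O(\tau_k)$, and (17) gives $\delta_i^k=O(\tau_k)$.

If $i\notin I_0$, then $\mu_i^k=O(\tau_k^2)$, so the maximum is bounded away from zero. Also $\delta_i^k\le3(\nu_i^{k+1}+\eta_k)=O(\tau_k)$ by (16). Suppose that each of $A_i^k$ and $B_i^k$ were the larger one infinitely often. Then $\{u^k\}$ would have accumulation points $u',u''\in S$ with $u_i'>0$ and $F_i(u'')>0$, contrary to (2). This defines $I_1$ and $I_2$.

Finally, $\sum_{j\ge k}\tau_j=O(\tau_k)$ by Theorem 3.1. Summing the bounds on $\delta_i^j$ gives $\bar w-w^k=O(\tau_k)$. □

For a partition $(I_0,I_1,I_2)$, let $G$ be the set of solutions having exactly these index sets, and suppose that $G\neq\emptyset$. Put $I_+:=I_1\cup I_2$, and define affine mappings $X,Y:\mathbb R^p\to\mathbb R^p$ by

$$(X_i(u),Y_i(u)):=\begin{cases}(u_i,F_i(u)),&i\notin I_2,\\ (F_i(u),u_i),&i\in I_2.\end{cases}$$

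Their linear parts $X',Y'$ satisfy $\langle X'd,Y'd\rangle=\langle d,Md\rangle\ge0$. We have

$$\operatorname{aff}G=\{u\mid Y(u)=0,\ X_{I_0}(u)=0\},\qquad G=\{u\in\operatorname{aff}G\mid X_{I_+}(u)>0\}.$$

The subspace parallel to $\operatorname{aff}G$ is $Z$ from (3), and $d\mapsto(X'd)_{I_+}$ is injective on $Z$.

Whenever a partition is fixed, we attach $A_i,B_i,s_i$ to the pair $(X_i,Y_i)$. For $i\in I_2$, this exchanges $A_i$ and $B_i$ and changes the sign of $s_i$. Since $\varphi$ is symmetric, (10)–(13) remain valid with the pairs ordered in this way.

**Lemma 4.2** *Let $G\ne\emptyset$.*

*(a) For all $d\in Z$ and $n,u\in\mathbb R^p$,*
$$\sum_{i\in I_+}(X'd)_i(Y'n)_i=0,\qquad\sum_{i\in I_+}(X'd)_iY_i(u)=0 .$$

*(b) Suppose that $(Y'n)_i=0$ for $i\in I_+$, and that $(Y'n)_i+D_i(X'n)_i=0$ with some $D_i>0$ for $i\in I_0$. Then $n\in Z$.*

**Proof** (a) Since $Y'd=0$, monotonicity applied to $n+\zeta d$ gives $\langle X'n,Y'n\rangle+\zeta\langle X'd,Y'n\rangle\ge0$ for all $\zeta\in\mathbb R$. Hence $\langle X'd,Y'n\rangle=0$. This is the first identity, because $(X'd)_{I_0}=0$. The second follows by taking $n=u-g$ with $g\in G$.

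(b) We have $0\le\langle X'n,Y'n\rangle=-\sum_{i\in I_0}D_i(X'n)_i^2$. Thus $(X'n)_{I_0}=0$, and then $Y'n=0$. □

**Theorem 4.1** *Let $M$ be positive semidefinite, let $S\ne\emptyset$, and let $m>1$. For any $u^0\in U$ and $\sigma,\theta\in(0,1)$, the sequence generated by Algorithm 2.1 converges to some $\bar u\in S$. If*

$$\sigma<1-\beta^m, \tag{20}$$

*then $\alpha_k=1$ for all large $k$.*

**Proof** Take the partition from Lemma 4.1. All accumulation points of $\{u^k\}$ lie in the corresponding set $G$. For $i\in I_+$ and large $k$, the numbers $A_i^k$ and $X_i(u^k)=A_i^k-t_i^k$ are bounded above and bounded away from zero.

By (5) and (11), $Y_i(x^k)=-(t_i^k)^2s_i^k/(2A_i^k)$. Lemma 4.2(a) therefore gives

$$\sum_{i\in I_+}(w_i^k)^2s_i^k\,\frac{(X'd)_i}{A_i^k}=0\qquad\text{for all }d\in Z. \tag{21}$$

By Lemma 4.1 and boundedness of $\{s^k\}$, the values of $Y$ and $X_{I_0}$ at both $u^k$ and $x^k$ are $O(\tau_k)$. Hence $x^k-u^k=d^k+O(\tau_k)$ with some $d^k\in Z$. Moreover,

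$$X_i(x^k)-X_i(u^k)=A_i^k(s_i^k-1)+t_i^k. \tag{22}$$

Taking $d=d^k$ in (21), and using $w^k=\bar w+O(\tau_k)$, we obtain

$$\sum_{i\in I_+}\bar w_i^2s_i^k(s_i^k-1)=O(\tau_k). \tag{23}$$

Consider the concave function

$$f(u):=\sum_{i\in I_+}\bar w_i^2\ln X_i(u).$$

By concavity, (22) and (23), for large $k$,

$$\begin{aligned}
f(u^{k+1})-f(u^k)&\le\lambda_k\sum_{i\in I_+}\bar w_i^2(s_i^k-1)+O(\tau_k)\\
&=-\lambda_k\sum_{i\in I_+}\bar w_i^2(s_i^k-1)^2+O(\tau_k).
\end{aligned}$$

The values $f(u^k)$ are bounded below, $\sum\tau_k<\infty$, and $\inf\lambda_k>0$. It follows that

$$s_i^k\to1,\qquad i\in I_+. \tag{24}$$

Passing to the limit in (21) along a convergent subsequence, we find that every accumulation point $\bar u$ satisfies $\langle f'(\bar u),d\rangle=0$ for all $d\in Z$. The function $f$ is strictly concave on the convex set $G$, so there is only one such point. Thus $u^k\to\bar u$.

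Now consider the trial value $\alpha=1$. In (12) we then have $h_i=s_i^k/(m-1)$, and

$$t_i(u^k+v^k)=\beta(t_i^k+\delta_i),$$

where $\delta_i$ is given by Lemma 2.1.

For $i\in I_+$ and large $k$, we have $h_i>0$ by (24), and $A_i^k>B_i^k$. Hence (6) gives $\delta_i\le h_i^2(t_i^k)^2/(2r_i^k)=O(\tau_k^2)$.

For $i\in I_0$, the ratio $\mu_i^k/\tau_k$ is bounded away from zero. Hence $s_i^k=O(\tau_k)$ by (13), and $\delta_i=O(\tau_k^3)$ by (7).

In view of (19), $t_i(u^k+v^k)/t_i^k\to\beta$ for every $i$. Therefore $\|\Phi(u^k+v^k)\|/\|\Phi(u^k)\|\to\beta^m$. Under (20), this limit is less than $1-\sigma$, so the full step is eventually accepted. □

**Remark 4.1** The threshold in (20) cannot be increased. By Lemma 2.3, $\|\Phi(u+v(u))\|\ge\beta^m\|\Phi(u)\|$ on $U$, so no full step is ever accepted if $\sigma>1-\beta^m$. For $m=2$ the threshold is $3/4$, as in the local result [7, Theorem 4.1].

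**Remark 4.2** Divide (9) at $u^k$ by $\tau_k$ and pass to the limit. This shows that $\bar u$ minimizes the affine function $\langle\bar w,u+F(u)\rangle$ over $S$, which suggests that $\bar u$ is usually a vertex. However, $\bar w$ is produced by the iteration and cannot be assumed generic. A separate argument is needed.

## 5 Convergence Pattern and Attraction to Vertices

We introduce coordinates in which the Newton iteration extends smoothly to the solution set. Fix a partition with $G\ne\emptyset$. Every $u\notin\operatorname{aff}G$ has a unique representation

$$u=g+\rho e,\qquad g\in\operatorname{aff}G,\quad e\in\Sigma,\quad\rho>0,$$

where $\Sigma$ is the unit sphere of $Z^\perp$. Define the relatively open set

$$E:=\{e\in\Sigma\mid\varphi((X'e)_i,(Y'e)_i)>0,\ i\in I_0;\ \ (Y'e)_i<0,\ i\in I_+\}.$$

**Lemma 5.1** *On a neighborhood of $G\times E\times\{0\}$ in $\operatorname{aff}G\times\Sigma\times\mathbb R$, there exist $C^\infty$ mappings $P$ and $n$, with values in $\operatorname{aff}G$ and $Z^\perp$ respectively, with the following properties.*

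*(a) For $\rho>0$, the point $u=g+\rho e$ lies in $U$, and $x(u)=P+\rho^2n$. The quotient $t(u)/\rho$ extends to $\rho=0$ as a smooth positive mapping.*

*(b) For $\rho>0$, the full step $u\mapsto u+v(u)$ is represented by the smooth mapping*

$$\Psi(g,e,\rho):=\Big(\beta g+\frac Pm,\ \ \frac{\tilde e}{\|\tilde e\|},\ \ \beta\rho\|\tilde e\|\Big),\qquad\tilde e:=e+\frac{\rho\,n}{m-1}. \tag{25}$$

*(c) At every fixed point of $\Psi$ in $G\times E\times\{0\}$, the derivative of $\Psi$ is block upper triangular. Its diagonal blocks, corresponding to $g$, $e$ and $\rho$, are $(1+1/m)I$, $I$ and $\beta$.*

**Proof** For $i\in I_0$, the $i$th pair at $u$ is $\rho((X'e)_i,(Y'e)_i)$. Thus $t_i/\rho$ and $D_i:=B_i/A_i$ are smooth positive functions of $e$.

For $i\in I_+$, the pair is $a_i=X_i(g)+\rho(X'e)_i>0$, $b_i=\rho(Y'e)_i$. Since $B_i=b_i^2/(r_i+a_i)$, we can write $B_i/A_i=\rho^2D_i$, where

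$$D_i:=\frac{(Y'e)_i^2}{(r_i+a_i)(r_i-b_i)},\qquad D_i\big|_{\rho=0}=\frac{(Y'e)_i^2}{2X_i(g)^2}>0 .$$

Also, $t_i/\rho=(B_i-b_i)/\rho$ is smooth and equals $-(Y'e)_i>0$ at $\rho=0$.

Substitute $x=P+\rho^2n$, with $P\in\operatorname{aff}G$ and $n\in Z^\perp$, into (10). After division by $\rho^2A_i$, we obtain

$$\begin{aligned}
(Y'n)_i+D_i(X'n)_i&=0,&&i\in I_0,\\
(Y'n)_i+D_i\big(X_i(P)+\rho^2(X'n)_i\big)&=0,&&i\in I_+ .
\end{aligned} \tag{26}$$

This is a square linear system for $(P,n)$ with smooth coefficients. We claim that it is nonsingular at $\rho=0$.

Let $(d,n)\in Z\times Z^\perp$ solve the corresponding homogeneous system. Multiply the equations with $i\in I_+$ by $(X'd)_i$ and add them. By Lemma 4.2(a), $\sum_{i\in I_+}D_i(X'd)_i^2=0$, so $d=0$. Lemma 4.2(b) then gives $n\in Z$, so $n=0$.

This proves (a). Assertion (b) follows from $u+v(u)=\beta u+x(u)/m$.

At $\rho=0$, the last two components of $\Psi$ are $e$ and $0$. This gives the triangular structure, and (25) gives the blocks $I$ and $\beta$. By (26) and Lemma 4.2(a), the point $P=P(g,e,0)$ satisfies

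$$\sum_{i\in I_+}(Y'e)_i^2\,\frac{X_i(P)}{X_i(g)^2}\,(X'd)_i=0\qquad\text{for all }d\in Z.$$

At a fixed point, $P=g$. Differentiating there with respect to $g$ in a direction $\dot g\in Z$, we get

$$\sum_{i\in I_+}\frac{(Y'e)_i^2}{X_i(g)^2}\,\big(X'(\dot P-2\dot g)\big)_i\,(X'd)_i=0\qquad\text{for all }d\in Z.$$

Taking $d=\dot P-2\dot g$ shows that $\dot P=2\dot g$. The first diagonal block is therefore $(\beta+2/m)I=(1+1/m)I$. □

**Theorem 5.1** *Let $M$ be positive semidefinite, let $S\ne\emptyset$, let $m>1$, and let (20) hold. For every $u^0\in U$, there exist $\bar u\in S$ and $\bar v\ne0$ such that the iterates of Algorithm 2.1 satisfy*

$$u^k=\bar u+\beta^k\bar v+O(\beta^{2k}). \tag{27}$$

*Consequently,*

$$\lim_{k\to\infty}\frac{\|u^{k+1}-\bar u\|}{\|u^k-\bar u\|}=1-\frac1m,\qquad u^k+mv^k-\bar u=O(\|u^k-\bar u\|^2).$$

**Proof** Use the partition from Lemma 4.1, and let $\xi^k=(g^k,e^k,\rho_k)$ be the coordinates of $u^k$. By Theorem 4.1, $g^k\to\bar u\in G$, and $\tau_k$ is a constant multiple of $\beta^k$ for large $k$.

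Lemma 4.1 gives $\rho_k=O(\tau_k)$. Conversely, $t(\cdot)$ is Lipschitz continuous and $t(g^k)=0$ for large $k$, so (19) gives $\tau_k=O(\rho_k)$. Furthermore,

$$\varphi((X'e^k)_i,(Y'e^k)_i)=\frac{t_i^k}{\rho_k},\ \ i\in I_0,\qquad(Y'e^k)_i=\frac{B_i^k-t_i^k}{\rho_k},\ \ i\in I_+ .$$

Hence all accumulation points of $\{e^k\}$ belong to $E$. For large $k$, the points $\xi^k$ therefore lie in a compact subset of the domain of $\Psi$, and $\xi^{k+1}=\Psi(\xi^k)$.

By (25), $e^{k+1}-e^k=O(\beta^k)$ and $\rho_{k+1}=\beta\rho_k(1+O(\beta^k))$. It follows that

$$e^k=\bar e+O(\beta^k),\qquad\rho_k=\bar\rho\beta^k+O(\beta^{2k}),$$

with $\bar e\in E$ and $\bar\rho>0$. In particular, $\xi^k$ converges to $\bar\xi:=(\bar u,\bar e,0)$, which is a fixed point of $\Psi$.

Put $\gamma^k:=g^k-\bar u\in Z$. By Lemma 5.1(c),

$$\gamma^{k+1}=(1+1/m)\gamma^k+O(\|\gamma^k\|^2+\beta^k).$$

Since $\gamma^k\to0$, for large $k$ we have $(1+\frac1{2m})\|\gamma^k\|\le\|\gamma^{k+1}\|+C\beta^k$. Iterating this inequality gives $\gamma^k=O(\beta^k)$. Thus $\xi^k-\bar\xi=O(\beta^k)$.

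By (25), the increment of $e$ is $\rho$ times a smooth mapping. Hence $e^{k+1}-e^k$ equals $\beta^k$ times a fixed vector, up to $O(\beta^{2k})$. By summation, the same is true of $e^k-\bar e$. Taylor expansion of the first component of $\Psi$ now gives

$$\gamma^{k+1}=(1+1/m)\gamma^k+\beta^k\gamma'+O(\beta^{2k})$$

with some $\gamma'\in Z$. Since $\{\gamma^k\}$ is bounded, this recursion implies

$$\gamma^k=-\sum_{j\ge0}(1+1/m)^{-j-1}\big(\beta^{k+j}\gamma'+O(\beta^{2(k+j)})\big)=\beta^k\gamma''+O(\beta^{2k}),$$

where $\gamma''\in Z$.

We obtain (27) with $\bar v:=\gamma''+\bar\rho\,\bar e$. This vector is nonzero because $\bar e$ is a unit vector in $Z^\perp$. The remaining assertions follow from (27) and the identity $u^k+mv^k=mu^{k+1}-(m-1)u^k$, valid for large $k$. □

The eigenvalue $1+1/m$ in Lemma 5.1 is present exactly when $Z\ne\{0\}$. To exploit it, we use the following part of the center-stable manifold theorem [24, Theorem III.7]. Let $\bar\xi$ be a fixed point of a smooth local diffeomorphism whose derivative at $\bar\xi$ has $\ell$ eigenvalues of modulus greater than one, counted with multiplicity. Then there exist an open neighborhood $V$ of $\bar\xi$ and a $C^1$ embedded disc of codimension $\ell$ that contains every point whose forward orbit stays in $V$.

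**Theorem 5.2** *Let $M$ be positive semidefinite and let $S\ne\emptyset$. Fix $m>1$, $\theta\in(0,1)$, and $\sigma>0$ satisfying (20).*

*(a) For all $u^0\in U$ outside a null set, Algorithm 2.1 converges to a vertex of $S$.*

*(b) For every vertex $\bar u$ of $S$, there is a nonempty open subset of $U$ from which Algorithm 2.1 converges to $\bar u$ using only full steps.*

**Proof** (a) Consider a partition with $G\neq\emptyset$ and $Z\ne\{0\}$. By Lemma 5.1(c), the center-stable manifold theorem applies at each fixed point of $\Psi$ in $G\times E\times\{0\}$, with $\ell=\dim Z\ge1$. Countably many of the resulting neighborhoods $V$ cover all these fixed points. The corresponding discs have dimension less than $p$, so their images under $(g,e,\rho)\mapsto g+\rho e$ are null sets. Let $\mathcal N$ be the union of these images over all such partitions. It is a null set.

Suppose that a run converges to a solution that is not a vertex. By the proof of Theorem 5.1, its coordinates $\xi^k$ eventually form an orbit of $\Psi$ converging to one of the fixed points just considered. This orbit eventually stays in one of the selected neighborhoods. Hence $u^k\in\mathcal N$ for some $k$.

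Every step of the algorithm applies one of the countably many analytic mappings

$$T_\alpha:U\to U,\qquad T_\alpha(u):=(1-\alpha/m)u+(\alpha/m)x(u),\qquad\alpha\in\{1,\theta,\theta^2,\dots\}.$$

It therefore suffices to show that preimages of null sets under each $T_\alpha$ are null.

By (10), $x(u)=-(D(u)+M)^{-1}q$, where $D(u)$ is the diagonal matrix from the proof of Lemma 2.2. Its $i$th diagonal entry is a smooth function of $(u_i,F_i(u))$, positively homogeneous of degree zero. Take $u=-R\mathbf 1$ and let $R\to+\infty$. The pairs divided by $R$ converge to pairs with first entry $-1$. Hence $D(u)$ tends to a positive diagonal matrix, and $D'(u)=O(1/R)$. Thus $x'(u)\to0$ and $T_\alpha'(u)\to(1-\alpha/m)I$.

Consequently, the analytic function $\det T_\alpha'$ is not identically zero. Since $U$ is connected, its zero set is null. Outside that set, $T_\alpha$ is a local diffeomorphism. The required property of preimages follows.

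(b) Use the partition of the vertex $\bar u$, for which $Z=\{0\}$ and $G=\{\bar u\}$. By Lemma 4.2(b), the square system

$$(X'e)_i+(Y'e)_i=-1,\ \ i\in I_0,\qquad(Y'e)_i=-1,\ \ i\in I_+,$$

is nonsingular. Its normalized solution $\bar e$ belongs to $E$.

By (25), for $e$ near $\bar e$ and small $\rho>0$, a full step changes $e$ by $O(\rho)$ and multiplies $\rho$ by $\beta+O(\rho)$. By Lemma 5.1(a), it multiplies $\|\Phi\|$ by $\beta^m+O(\rho)$, and so it is accepted. If $e^0$ is close enough to $\bar e$ and $\rho_0>0$ is small enough, then by induction $\rho_k$ decreases geometrically and $\|e^k-e^0\|=O(\rho_0)$. These estimates thus apply at every iteration, and $u^k\to\bar u$. Such starting points form a nonempty open subset of $U$. □

**Remark 5.1** Let $m=2$. The gradient of $\varphi^2$ is positively homogeneous and smooth away from the origin, so $\Phi'$ is strongly semismooth. Since $\Phi'(\bar u)=0$, the key assumption of [7] at $\bar u\in S$ means that the directional derivative $(\Phi')'(\bar u;v)$ is nonsingular for some $v$.

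For $i\in I_+$, the $i$th row of this matrix is $2(Y'v)_iY_i'$. For $i\in I_0$, it is the linear combination of $X_i'$ and $Y_i'$ whose coefficients form the gradient of $\varphi^2$ at $((X'v)_i,(Y'v)_i)$. All these rows vanish on $Z$. On the other hand, if $Z=\{0\}$, then $E\neq\emptyset$, and the matrix is nonsingular for every $v\in E$ by Lemma 4.2(b).

Thus the key assumption holds exactly at the vertices of $S$. By Theorem 5.2 and the proof of Theorem 5.1, almost every run from $U$ approaches such a solution along a direction of 2-regularity. Theorem 5.1 also gives, for every run from $U$, the error $O(4^{-k})$ for the extrapolated sequence that is anticipated in [7, Remark 3.3].

## 6 Applications and Examples

The first consequence is that nonuniqueness drives the method to degenerate solutions, even when strictly complementary ones exist.

**Corollary 6.1** *Under the assumptions of Theorem 5.2, suppose that $S$ is not a singleton. Then, for almost every $u^0\in U$, the limit $\bar u$ of Algorithm 2.1 satisfies $I_0(\bar u)\neq\emptyset$.*

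**Proof** Suppose that $I_0(\bar u)=\emptyset$, and take $u'\in S\setminus\{\bar u\}$. By (2), $u'-\bar u\in Z$. Hence $\bar u$ is not a vertex, and Theorem 5.2(a) applies. □

Next, consider the linear program of minimizing $\langle c,y\rangle$ subject to $Ny\ge b$, $y\ge0$. With dual variable $z$, its optimality system is (1) for

$$u=(y,z),\qquad F(u)=(c-N^\top z,\ Ny-b).$$

**Corollary 6.2** *Suppose that this linear program has an optimal solution. Let $m>1$, and let (20) hold. From every $u^0<0$, Algorithm 2.1 converges to a primal-dual optimal pair, eventually by full steps and with asymptotic ratio $1-1/m$. For almost every $u^0<0$, the limit consists of a vertex of the primal feasible set and a vertex of the dual feasible set.*

**Proof** The matrix $M$ is skew-symmetric, and $S$ is the product of the primal and dual optimal faces. A vertex of $S$ is a pair of vertices of these faces, and hence of the feasible sets. It remains to apply Theorems 4.1, 5.1 and 5.2. □

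The following examples delimit the results. For comparison, they also involve the smooth complementarity function from [4] that is used in [7, 21]:

$$\psi(a,b):=2ab-(\min\{0,a+b\})^2 .$$

**Example 6.1** Let $p=2$ and $F_1(u)=F_2(u)=u_1+u_2-1$. Then $S$ is the segment joining $(1,0)$ and $(0,1)$. Take $m=2$ and $\sigma<3/4$. Almost every run from $U$ converges to an endpoint.

The run from $u^0=(-1,-1)$ stays on the diagonal by symmetry, and so converges to $(1/2,1/2)$. Thus the exceptional set in Theorem 5.2(a) can be nonempty. At this limit, $\Phi$ is not 2-regular in any direction. Nevertheless, the full step is eventually accepted and the ratio is $1/2$.

Now use $\psi$ instead. On the open set where $u>0$ and $\zeta:=u_1+u_2>1$, the equation is $2(\zeta-1)u=0$. The Newton step maps $u$ to $\zeta u/(2\zeta-1)$, which lies in the same set. It multiplies the norm of the residual by $\zeta(\zeta-1)/(2\zeta-1)^2<1/4$. Hence all steps are full, and the limit is $u^0/(u_1^0+u_2^0)$, which is not a vertex. So for this reformulation, the nonvertex solutions together attract an open set.

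**Example 6.2** Let $p=1$ and $F(u)=2u+1$, which is strongly monotone. Near $u=-2/5\in U$, we have $\psi(u,F(u))=-u^2-(2u+1)^2$. At $u=-2/5$, this function is nonzero and its derivative vanishes. Thus, with $\psi$ in place of $|\varphi|^m$, the Newton direction need not exist on all of $U$.

Monotonicity cannot simply be dropped either. For $p=2$ and $F(u)=(u_2,u_1)$, problem (1) is solvable, but $\Phi_1\equiv\Phi_2$. Hence $\Phi'$ is singular everywhere.

## 7 Conclusions

We have described the asymptotic behavior of the basic Newton method with linesearch for solvable monotone linear complementarity problems, reformulated by a power $m>1$ of the Fischer–Burmeister function. From every starting point in $U$, and under the sharp restriction (20) on the Armijo parameter, the method converges with eventually full steps and with ratio $1-1/m$. No regularity of the solutions is required. Each vertex of the solution set attracts an open set, while all other solutions together attract only a null subset of $U$.

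The results are asymptotic and give no bound on the number of iterations preceding the final regime. They do not cover starting points outside $U$, nonlinear mappings $F$, or perturbed directions such as those of the Levenberg–Marquardt method. The nonsmooth case $m=1$ is also not covered, since the lower bound in Lemma 2.3 then becomes trivial for a full step.
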